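# A Simultaneous Confidence Corridor for Sparse Functional Data With Dependent Visit Times, and a Sharp Threshold for Its Gumbel Law

Claude

*Autonomous unpublished manuscript*

The Gumbel law behind the local linear simultaneous confidence corridor (SCC) for the mean of sparse functional data was derived for independent visit times, whereas most longitudinal studies schedule their visits. We allow any schedule that is independent of the responses, sparse relative to the bandwidth $h$, and subject to two bounds on local visit counts. Under undersmoothing, a moment condition and nondegenerate measurement error, we place the distribution of the maximal deviation between two Gumbel-type laws, and both are attained. The resulting closed-form SCC has at least its nominal asymptotic level for every such schedule, and is exact below an explicit threshold. The threshold is sharp. For $N$ equally spaced visits with uniformly random entry, a Hölder covariance and a constant noise share $\nu\in(0,1)$, exactness holds if and only if $\sqrt{\nu\log(1/h)}-\sqrt{\log N}\to\infty$. The Gumbel law can therefore fail from about $h^{-\nu}$ visits per subject, far below the usual sparse-to-dense boundary $h^{-1}$.

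KEY WORDS: Extremal index; Local linear estimator; Phase transition; Random energy model; Rice formula; Scheduled visits.

## 1. INTRODUCTION

Sparse functional data consist of a few noisy measurements on each of many random curves. Questions about their mean, such as whether it follows a given growth model, concern the whole function. They call for a simultaneous confidence corridor (SCC), a random region that contains the entire mean curve with prescribed probability.

The bone mineral density study of Bachrach et al. (1999) is a standard example. Its participants entered at different ages and returned roughly once a year. The pooled ages are well scattered, but the first age of a participant nearly determines all later ones. An SCC for such data should allow dependence among the visit times of a subject.

Extreme value SCCs originate with Bickel and Rosenblatt (1973). For sparse functional data, Ma, Yang, and Carroll (2012) gave a piecewise constant SCC. Zheng, Yang, and Härdle (2014, hereafter ZYH) proved that the maximal deviation of the local linear estimator has the same Gumbel limit as in independent regression. They assumed iid visit times, Gaussian trajectories, more than five error moments and exponentially light numbers of visits. Cao, Liu, and Zhou (2018) treated non-Gaussian processes. Cai and Hu (2024) and Lou and Wu (2026) developed simultaneous inference from sparse to dense sampling. As far as we know, the sparse-design limit laws in this literature all take the visit times of a subject to be independent. Shimizu (2025) allowed dependent regressors within clusters, and obtained pointwise limits and uniform rates.

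Independence of the times matters because it leaves the estimates at two distant ages almost uncorrelated. With annual visits, the estimates at ages 12, 13 and 14 are computed largely from the same people. Their correlation does not tend to zero, however large the sample.

We determine how far this can change the law of the maximal deviation. Under Assumptions (B1)–(B5) below, which require no independence among visit times and no design density, we prove the following.

1. The law lies between two explicit Gumbel-type laws (Theorem 3.1). This gives a closed-form SCC that is asymptotically valid for every admissible schedule, and exact below a threshold on the number of synchronized visits. The simultaneous statement in Theorem 3.1 of ZYH is a special case (Section 5).
2. For smooth kernels and schedules polynomially below the threshold, the coverage error is polynomially small, apart from the bias term (Theorem 3.2).
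3. Equally spaced visits with random entry attain the upper law, so the threshold cannot be improved (Theorem 3.3).

The threshold depends on the share of variance that is due to measurement error. This share plays no part in the exponents of the familiar phase transitions (Zhang and Wang 2016).

Several ideas are borrowed. Calibration by the length of a curve on a sphere is the tube or Rice method (Sun and Loader 1994; Liebl and Reimherr 2023). Konakov and Piterbarg (1984) obtained polynomially accurate extreme value approximations for density estimators, whereas the Gumbel limit itself is only logarithmically accurate (Hall 1991). Gaussian approximation comes from Chernozhukov, Chetverikov, and Kato (2015, 2017). The transition for equally spaced visits is that of the two-level generalized random energy model (Derrida 1985; Bovier and Kurkova 2004), where truncated moment arguments are standard (Kistler 2015). A general schedule has no such tree structure. We handle it by truncating the measurement error component and applying a Gaussian covariance identity.

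Section 2 sets out the model, and Section 3 states the main results. Section 4 makes the SCC feasible, Section 5 applies the theory to random schedules, and Section 6 discusses its limits. All proofs are in the Appendix.

## 2. MODEL AND METHODOLOGY

Subject $i$ is seen at times $X_{i1},\dots,X_{iN_i}\in[0,1]$, where $N_i\ge1$, and
$$Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij},\qquad 1\le i\le n. \tag{2.1}$$
The trajectories $\xi_i$ have mean $m$ and covariance $G$. Put $e_{ij}=Y_{ij}-m(X_{ij})$, $\sigma_Y^2(x)=G(x,x)+\sigma^2(x)$ and $T=\sum_iN_i$.

The *schedule* $\{N_i,X_{ij}\}$ is treated as fixed and may change with $n$. A random schedule that is independent of the $\xi_i$ and $\varepsilon_{ij}$ is handled by conditioning. Write $N_i(I)$ for the number of visits of subject $i$ in a set $I$.

For a kernel $K$ and bandwidth $h$, let $v_{ij}=(X_{ij}-x)/h$ and $s_l(x)=(Th)^{-1}\sum_{i,j}v_{ij}^lK(v_{ij})$. The local linear estimator is
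$$\widehat m(x)=\sum_{i,j}w_{ij}(x)Y_{ij},\qquad w_{ij}(x)=\frac{K(v_{ij})(s_2-s_1v_{ij})}{Th\,(s_0s_2-s_1^2)}. \tag{2.2}$$
For an array $g=(g_{ij})$, let $\|g\|^2=\operatorname{var}(\sum g_{ij}e_{ij})$. Define
$$\sigma_n(x)=\|w(x)\|,\quad \gamma(x)=\frac{w(x)}{\sigma_n(x)},\quad L_n=\int_0^1\|\gamma'(x)\|\,dx,\quad M_n=\sup_{x\in[0,1]}\frac{|\widehat m(x)-m(x)|}{\sigma_n(x)}.$$
Thus $\sigma_n$ is the exact standard deviation, and $L_n$ is the length of a curve on the unit sphere.

Two more quantities govern the results. The first is the *noise share*
$$\nu_n(x)=\sum_{i,j}\gamma_{ij}^2(x)\sigma^2(X_{ij}),\qquad \nu_*=\inf_x\nu_n(x).$$
For the second, split $[0,1]$ into $\lfloor1/h\rfloor$ disjoint intervals $I_p$ of equal length, and let $n_{pq}=\sum_iN_i(I_p)N_i(I_q)$. Set
$$\bar N=\frac1T\sum_{p,q}n_{pq}=\frac1T\sum_iN_i^2,\qquad D_n=\frac1T\sum_{p,q}n_{pq}\,1\Big\{n_{pq}>\frac{Th}{\log T}\Big\}. \tag{2.3}$$
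We call $D_n$ the *number of synchronized visits*, since it counts only pairs of windows that share a substantial part of their subjects. It can be computed from the schedule.

## 3. MAIN RESULTS

Fix $r>2$, $\delta\in(0,1)$, $C_0\ge1$ and the kernel. Limits are taken as $n\to\infty$.

- **(B1)** $m'$ is Lipschitz with constant $C_0$.
- **(B2)** The $\xi_i$ are iid. The $\varepsilon_{ij}$ are iid with mean 0 and variance 1, and are independent of the $\xi_i$. Moreover, $\sup_x\mathrm E|\xi_1(x)-m(x)|^r\le C_0$, $\mathrm E|\varepsilon_{11}|^r\le C_0$ and $C_0^{-1}\le\sigma\le C_0$.
- **(B3)** $K$ is a symmetric density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$, and $K'$ has bounded variation. Fix $\kappa>0$ such that $K>0$ on a closed subinterval of $[0,1]$ of length $3\kappa$.
- **(B4)** Every closed interval $I\subset[0,1]$ of length $\kappa h$ satisfies $\sum_iN_i(I)\ge Th/C_0$ and $\sum_iN_i(I)^r\le C_0Th$.
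- **(B5)** $Th\ge T^{2/r+\delta}$, $Th^5\log T\to0$ and $\bar Nh\le T^{-\delta}$.

Assumption (B4) says that each window receives its share of visits, and that large bursts by one subject are rare. It permits ties, fixed lags and short follow-up. The last part of (B5) is our meaning of sparsity. Neither $G$ nor $\sigma$ need be continuous. For large $n$, the assumptions imply $L_n\asymp1/h$, $1\le D_n\le\bar N$, and that $\nu_*$ is bounded away from zero.

Let $a=\sqrt{2\log(1/h)}$ and $\Lambda_n(u)=\pi^{-1}L_ne^{-u^2/2}$. Define
$$\psi_n(x)=\Phi\left\{\frac{a\sqrt{\nu_n(x)}-\sqrt{2\log D_n}}{\sqrt{1-\nu_n(x)}}\right\},\qquad \Theta_n=\frac1{L_n}\int_0^1\psi_n(x)\|\gamma'(x)\|\,dx, \tag{3.1}$$
with $\psi_n(x)=1$ if $\nu_n(x)=1$.

**Theorem 3.1.** Under (B1)–(B5), for every sequence $u_n\ge0$ with $\Lambda_n(u_n)$ bounded,
$$e^{-\Lambda_n(u_n)}-o(1)\le\mathrm P(M_n\le u_n)\le e^{-\Theta_n\Lambda_n(u_n)}+o(1).$$

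Solving $\Lambda_n(u)=-\log(1-\alpha)$ gives the corridor.

**Corollary 3.1.** Under (B1)–(B5), for $\alpha\in(0,1)$, the SCC
$$\widehat m(x)\pm\sigma_n(x)Q_n(\alpha),\qquad Q_n(\alpha)=\Big[2\log\frac{L_n}{-\pi\log(1-\alpha)}\Big]^{1/2}, \tag{3.2}$$
has coverage at least $1-\alpha-o(1)$. Its coverage tends to $1-\alpha$ if
$$\sqrt{\nu_*\log(1/h)}-\sqrt{\log D_n}\to\infty. \tag{3.3}$$

In particular, (3.2) is exact for every admissible schedule with $\bar N=T^{o(1)}$. With polynomial room in (3.3), there is also a rate.

**Theorem 3.2.** Assume (B1)–(B5), that $K'$ is Lipschitz on $\mathbb R$, and that $D_n\le h^{\delta-\nu_*}$. There are $c,C>0$, depending only on $r,\delta,C_0,K,\kappa$, such that for large $n$,
$$\sup_{u\ge0}\big|\mathrm P(M_n\le u)-e^{-\Lambda_n(u)}\big|\le C\{T^{-c}+(Th^5\log T)^{1/2}\}.$$

We next give conditions under which the formulas for independent regression remain correct. Let $K_x^*$ be the local linear equivalent kernel (Fan and Gijbels 1996) on $V_x=[-1,1]\cap[-x/h,(1-x)/h]$, and let $C(K)=\int K'^2/\int K^2$. For a density $f$, the corridor of ZYH is
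$$\widehat m(x)\pm\sigma_{\rm IID}(x)Q_h(\alpha), \tag{3.4}$$
where
$$\sigma_{\rm IID}^2(x)=\frac{\sigma_Y^2(x)\int_{V_x}K_x^{*2}}{Thf(x)},\qquad Q_h(\alpha)=a+\frac1a\log\frac{\sqrt{C(K)}}{-\pi\log(1-\alpha)}.$$

**Proposition 3.1.** Assume (B1)–(B5). Let $f>0$ and $\sigma_Y^2$ be fixed Hölder continuous functions on $[0,1]$. Suppose that, uniformly over intervals $I\subset[0,1]$ of length at most $2h$,
$$\Big|\sum_iN_i(I)-T\int_If\Big|+\sum_iN_i(I)\{N_i(I)-1\}=o(Th/\log T). \tag{3.5}$$
Then $\sup_x|\sigma_n/\sigma_{\rm IID}-1|=o(1/\log T)$, and $h\|\gamma'\|\to\sqrt{C(K)}$ in $L^\infty[h,1-h]$. The coverage of (3.4) lies between $1-\alpha-o(1)$ and $(1-\alpha)^{\Theta_n}+o(1)$.

The upper law is attained by the *regular schedule*
$$X_{ij}=(U_i+j-1)/N,\qquad 1\le j\le N=N_{(n)},\qquad U_i\text{ iid uniform on }[0,1]. \tag{3.6}$$
Write $\nu(x)=\sigma^2(x)/\sigma_Y^2(x)$.

**Theorem 3.3.** Assume (3.6), (B1)–(B3) and (B5). Let $G$ and $\sigma$ be fixed and Hölder continuous, with $G(x,x)>0$ on $[0,1]$.

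(a) Both (3.2) and (3.4), with $f=1$, have coverage $(1-\alpha)^{\Theta_n^\circ}+o(1)$, where
$$\Theta_n^\circ=\int_0^1\Phi\left\{\frac{a\sqrt{\nu(x)}-\sqrt{2\log N}}{\sqrt{1-\nu(x)}}\right\}dx.$$

(b) If $\log N/\log(1/h)\to\tau>\bar\nu:=\max_x\nu(x)$, then in probability
$$M_n/a\to\sqrt{\tau\bar\nu}+\sqrt{(1-\tau)(1-\bar\nu)}<1.$$

Under (3.6), $D_n\sim N$, because for each $p$ only $O(N)$ of the $n_{pq}$ are nonzero. For constant $\nu$, part (a) therefore shows that (3.3) is necessary as well as sufficient. If $h=T^{-1/5+o(1)}$, the threshold is $N=n^{\nu/(5-\nu)+o(1)}$. For $\nu=0.1$ this is about $n^{1/49}$, compared with the usual boundary $n^{1/4}$.

For nonconstant $\nu$, let $N=h^{-\tau+o(1)}$ and suppose that $\{\nu=\tau\}$ is a null set. Then $\Theta_n^\circ$ tends to the Lebesgue measure of $\{\nu>\tau\}$. Ages whose noise share is below $\tau$ drop out of the limit law.

## 4. IMPLEMENTATION

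Let $\widehat e_{ij}=Y_{ij}-\widehat m(X_{ij})$, and let $\widehat V(x)\in\mathbb R^n$ have entries $\widehat V_i(x)=\sum_jw_{ij}(x)\widehat e_{ij}$. With $|\cdot|$ the Euclidean norm, put
$$\widehat\sigma_n(x)=|\widehat V(x)|,\qquad \widehat L_n=\int_0^1\Big|\frac d{dx}\frac{\widehat V(x)}{|\widehat V(x)|}\Big|\,dx.$$
The feasible SCC is (3.2) with these two estimates. It needs no separate estimate of $f$, $G$ or $\sigma$.

Beyond the threshold this SCC can be conservative. One may then replace its critical value by the conditional $(1-\alpha)$ quantile of $\sup_x|\sum_ig_i\widehat V_i(x)|/\widehat\sigma_n(x)$, where the $g_i$ are iid standard normal. This is a subject-level multiplier bootstrap, in the spirit of Lou and Wu (2026).

**Proposition 4.1.** Assume (B1)–(B5) and fix $\alpha$. For some $c>0$, with $\Delta_n=T^{-c}+(Th^5\log T)^{1/2}$, the coverage of the feasible SCC differs from that of (3.2) by $O(\Delta_n)$. The multiplier SCC has coverage $1-\alpha+O(\Delta_n)$, whether or not (3.3) holds.

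## 5. APPLICATION TO RANDOM SCHEDULES

**Proposition 5.1.** Condition on the $N_i$ and assume (B5). Suppose that different subjects have independent schedules, and that $\sum_i\mathrm EN_i(I)=T\int_If$ for all intervals $I$, where $C_0^{-1}\le f\le C_0$. After enlarging $C_0$, the following hold with probability tending to one.

(a) If no subject can have more than a fixed number $k$ of visits in an interval of length $2h$, then (B4) holds. If $k=1$, then (3.5) holds too.

(b) If all $X_{ij}$ are iid and $h\max_iN_i\le T^{-\delta}$, then (B4) and (3.5) hold, and $D_n$ is bounded.

*Independent times.* By (b), the lower law in Theorem 3.1 is attained. Under the assumptions of ZYH, $\max_iN_i=O_p(\log n)$ and $T=n\mathrm EN_1\{1+O_p(n^{-1/2})\}$, so our conditions hold with $r=3$ and $\delta=1/20$. Their standard deviation is $\sigma_{\rm IID}\{1+O_p(h+n^{-1/2})\}$, by their Proposition 3.1. Their simultaneous limit therefore follows from our Proposition 3.1. Here we read their assumptions as including $K(\pm1)=0$, which their constant $C(K)$ presupposes, and smoothness of $\sigma_Y^2$, which their variance formula differentiates.

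*Boundedly many visits.* By (a), the SCC (3.2) is exact under any dependence among the times of a subject. If those times are more than $2h$ apart, and $f$ and $\sigma_Y^2$ are Hölder continuous, then (3.4) is exact as well.

*Replicates.* Suppose that each subject is measured twice at a single time drawn from $f$, with $f$, $G$ and $\sigma$ Hölder continuous and $\max\nu<1$. Averaging each pair and applying Proposition 3.1 gives $\sigma_n^2/\sigma_{\rm IID}^2\to2-\nu$. Since $M_n/a\to1$, the coverage of (3.4) tends to zero, while (3.2) remains exact.

## 6. DISCUSSION

Once the variance and the length are computed correctly, dependence among visit times can only raise the asymptotic coverage, and Theorem 3.1 gives an attainable bound on the increase. Independent and equally spaced visits can share the same pooled density and asymptotic variance and still have different extreme value laws.

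The results do not cover dense sampling, outcome-dependent visits or vanishing measurement error. We have not optimized the exponent $c$, and we report no simulations.

## APPENDIX A

Write $\ell=\log T$, so that $2\delta\ell\le a^2\le2\ell$. Positive constants $c,C$ may change between occurrences, and $n$ is large. When Hölder continuity is assumed, we decrease $\delta$ so that it is a Hölder exponent.

### A.1 Preliminaries

**Lemma A.1** (Chernozhukov, Chetverikov, and Kato 2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2). Let $p\ge3$, and measure distance between laws by the Kolmogorov metric.

(a) Let $S$ be a sum of $n\ge4$ independent centered vectors in $\mathbb R^p$ with entries bounded by $\beta$, and let $\operatorname{var}S_k\in[1/2,2]$. Then $\max_kS_k$ is within $C\{\beta^2\log^7(pn)\}^{1/6}$ of its Gaussian analogue.

(b) Suppose that two centered Gaussian vectors in $\mathbb R^p$ have covariances differing entrywise by at most $\Delta\le1$, and that one has unit variances. Then their maxima are within $C\Delta^{1/3}\log^{2/3}(p/\Delta)$.

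(c) The maximum of a centered Gaussian vector in $\mathbb R^p$ with unit variances falls in a given interval of length $t$ with probability at most $Ct\sqrt{\log p}$.

**Lemma A.2.** Let $A$ be a centered Gaussian vector.

(a) (Royen 2014.) For finitely many closed symmetric convex sets $E_j$, $\mathrm P(A\in\bigcap_jE_j)\ge\prod_j\mathrm P(A\in E_j)$.

(b) (See Bobkov, Götze, and Houdré 2001.) Let $W$ be smooth with bounded gradient, and let $A^t=tA+\sqrt{1-t^2}\widetilde A$, where $\widetilde A$ is an independent copy of $A$. Then
$$\operatorname{var}W(A)=\int_0^1\sum_{k,l}\operatorname{cov}(A_k,A_l)\,\mathrm E\{\partial_kW(A)\,\partial_lW(A^t)\}\,dt.$$

**Lemma A.3** (Adler and Taylor 2007, Theorem 4.1.2). Let $y$ be a separable centered Gaussian process with unit variance. Suppose that for all $t\le1$ its index set can be covered by $(C/t)^v$ balls of $L^2$ radius $t$. Then $\mathrm P(\sup|y|>b)\le C'b^ve^{-b^2/2}$ for $b\ge1$, where $C'$ depends only on $C$ and $v$.

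### A.2 Proofs of Theorems 3.1 and 3.2

The argument has four parts.

(I) Lemma A.4 shows that $\gamma$ is a regular curve for every admissible schedule.

(II) Lemma A.5 passes to Gaussian data.

(III) Lemma A.6 gives the lower bound.

(IV) Lemmas A.7–A.9 give the upper bound. They count only those exceedances at which the measurement error component is itself large.

Let $R(x,y)$ be the correlation of $\widehat m(x)$ and $\widehat m(y)$. For an interval $J$, put
$$L(J)=\int_J\|\gamma'\|,\qquad \omega(J)=h\operatorname*{ess\,sup}_{x,y\in J}\|\gamma'(x)-\gamma'(y)\|.$$

**Lemma A.4.** Under (B2)–(B5), with derivatives understood almost everywhere:

(a) $\sigma_n^2\asymp(Th)^{-1}$, $\nu_*\ge c$, and $|\gamma_{ij}|+h|\gamma_{ij}'|\le C(Th)^{-1/2}1\{|v_{ij}|\le1\}$.

(b) $1-R^2(x,y)\ge c\min\{(x-y)^2/h^2,1\}$, and $\|\gamma'\|\asymp1/h$.

(c) $\sum_J\omega(J)^2\le C/h$ for any nonoverlapping intervals $J$ of length at most $h$. If $K'$ is Lipschitz, then $\omega(J)\le C|J|/h$ for such intervals.

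*Proof.* By (B4), $\sum_iN_i(I)^q\le CTh$ whenever $1\le q\le r$ and $|I|=O(h)$. By (B2),
$$c\sum_{i,j}g_{ij}^2\le\|g\|^2\le C\sum_i\Big(\sum_j|g_{ij}|\Big)^2. \tag{A.1}$$

(a) The determinant $s_0s_2-s_1^2$ equals $\frac12(Th)^{-2}\sum K(v)K(\tilde v)(v-\tilde v)^2$, summed over ordered pairs of visits. On at least one side of $x$ there are two subintervals of $[0,1]$, of length $\kappa h$ and at distance $\kappa h$, on which the kernel weight exceeds $c$. By (B4), the determinant exceeds $c$.

The $s_l$ are bounded and $C/h$-Lipschitz. Hence $|w_{ij}|+h|w_{ij}'|\le C(Th)^{-1}1\{|v_{ij}|\le1\}$. Since $\sum w_{ij}=1$, the Cauchy–Schwarz inequality gives $\sum w_{ij}^2\ge c/(Th)$. Now (A.1) gives (a), and also $\|\gamma'\|\le C/h$.

(b) By (A.1),
$$1-R^2(x,y)=\min_t\|\gamma(x)-t\gamma(y)\|^2\ge cTh\min_t\sum_{i,j}\{w_{ij}(x)-tw_{ij}(y)\}^2.$$
If $|x-y|\ge2h$, the two arrays have disjoint supports and the right side exceeds $c$. Otherwise we use the fact that the weights reproduce linear functions:
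$$\sum_{i,j}\{w_{ij}(x)-tw_{ij}(y)\}(X_{ij}-y)=x-y\qquad\text{for every }t.$$
At most $CTh$ terms are nonzero, and in each $|X_{ij}-y|\le3h$. Cauchy–Schwarz gives the claim. Letting $y\to x$ yields $\|\gamma'\|\ge c/h$.

(c) Let $K_l(v)=v^lK(v)$. Let $o_{ij}(J)$ be the sum over $l=0,1,2$ of the oscillations of $x\mapsto K_l'(v_{ij})$ on $J$. It is bounded, it vanishes unless $X_{ij}$ is within $h$ of $J$, and $\sum_Jo_{ij}(J)\le C$.

The curve $\gamma$ is a smooth function of $s_0,s_1,s_2$ and the arrays $(Th)^{-1/2}K_l(v_{ij})$, $l=0,1$. These inputs are bounded and $C/h$-Lipschitz, the arrays in the norm $\|\cdot\|$, and all denominators are bounded away from zero. The chain rule, (A.1) and Cauchy–Schwarz give
$$\omega(J)^2\le C(|J|/h)^2+\frac C{Th}\sum_i\Big\{\sum_jo_{ij}(J)\Big\}^2.$$
If $K'$ is Lipschitz, then $o_{ij}(J)\le C|J|/h$, which proves the second claim. In general, the last sum is at most $C\sum_{i,j}N_{ij}^*o_{ij}(J)$, where $N_{ij}^*$ counts the visits of subject $i$ within $3h$ of $X_{ij}$. By (B4), $\sum_{i,j}N_{ij}^*\le CT$. Summing over $J$ proves the first claim. □

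Let $\xi_i^*$ be centered Gaussian with covariance $G$, and let $\varepsilon_{ij}^*$ be standard normal, all independent. Define
$$A(x)=\sum\gamma_{ij}(x)\xi_i^*(X_{ij}),\qquad Z(x)=\sum\gamma_{ij}(x)\sigma(X_{ij})\varepsilon_{ij}^*.$$
Put $\eta=A+Z$, $z=Z/\sqrt{\nu_n}$ and $M^*=\sup|\eta|$. Both $\eta$ and $z$ have unit variance. The restrictions of $Z$ to sets at mutual distance at least $2h$ are independent.

**Lemma A.5.** Under (B1)–(B5), $\sup_u|\mathrm P(M_n\le u)-\mathrm P(M^*\le u)|\le C\Delta_n$. Moreover, $M^*$ falls in a given interval of length $t$ with probability at most $C(t\sqrt\ell+T^{-c})$.

*Proof.* The weights reproduce linear functions and $\sum|w_{ij}|\le C$. The standardized bias is therefore at most $C(Th^5)^{1/2}$.

Let $\zeta_i(x)=\sum_j\gamma_{ij}(x)e_{ij}$. With probability $1-O(1/T)$, $\sum|e_{ij}|\le T^2$. On this event,
$$\sum_i|\zeta_i(x)-\zeta_i(y)|\le C/T\qquad\text{for }|x-y|\le T^{-4}. \tag{A.2}$$
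The same holds for the Gaussian data. Both suprema may thus be restricted to the grid of mesh $T^{-4}$, with error $C/T$.

Put $\beta=T^{-\delta/4}$ and $B_i=\sup_x|\zeta_i(x)|$. By Minkowski's inequality, (B4) and (B5),
$$\sum_i\mathrm EB_i^r\le C(Th)^{-r/2}\sum_{p,i}N_i(I_{p-1}\cup I_p\cup I_{p+1})^r\le CT(Th)^{-r/2}\le C\beta^{2r}.$$
Hence $\mathrm P(\max_iB_i>\beta)\le C\beta^r$. Replacing each $\zeta_i$ by $\bar\zeta_i=\zeta_i1\{B_i\le\beta\}$ changes the mean and covariances of their sum by at most $C\beta^r$. Apply Lemma A.1(a) and (b) to the centered $\pm\bar\zeta_i$ on the grid. Lemma A.1(c) absorbs the shifts due to bias, centering and discretization, and also gives the second claim. □

**Lemma A.6.** Under (B2)–(B5), $\mathrm P(M^*\le u)\ge e^{-\Lambda_n(u)}-CT^{-c}$ for all $u\ge0$.

*Proof.* Let $(\eta_0,\eta_1)$ be a standard normal pair with correlation $\cos\theta$. Differentiating its distribution function with respect to the correlation gives
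$$\mathrm P(\eta_0\le u<\eta_1)=\frac1{2\pi}\int_0^\theta\exp\Big(-\frac{u^2}{1+\cos t}\Big)dt. \tag{A.3}$$
Angles are bounded by arc lengths. Summing (A.3) along finer and finer partitions of $J$ therefore yields the Rice bound
$$\mathrm P\Big(\sup_J|\eta|>u\Big)\le2\{1-\Phi(u)\}+\pi^{-1}L(J)e^{-u^2/2}. \tag{A.4}$$
The claim is trivial if $\Lambda_n(u)>\ell$. Otherwise, split the curve into $q=\lceil\sqrt{L_n}\rceil$ arcs of equal length. Each has exceedance probability at most $p=\Lambda_n(u)/q+e^{-u^2/2}\le C\ell\sqrt h$. By Lemma A.2(a),
$$\mathrm P(M^*\le u)\ge(1-p)^q\ge e^{-\Lambda_n(u)}-C\ell^2\sqrt h.\qquad\square$$

For the upper bound we treat two settings together.

- *Setting I:* the assumptions of Theorem 3.1 hold, and $\lambda=\ell^{-2}$.
- *Setting II:* those of Theorem 3.2 hold, and $\lambda=T^{-c_*}$ for a sufficiently small constant $c_*>0$.

Let $x_k=k\lambda h\in[0,1]$, and write $\eta_k,A_k,Z_k,z_k,\nu_k$ for values at $x_k$. *Step* $k$ is $J_k=[x_k,x_{k+1}]$. Its angle $\theta_k=\arccos R(x_k,x_{k+1})$ is of exact order $\lambda$, by Lemma A.4(b). Since $L(J_k)-\lambda\omega(J_k)\le\theta_k\le L(J_k)$, Lemma A.4(c) and Cauchy–Schwarz give
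$$\sum_k|L(J_k)-\theta_k|\le C\sqrt\lambda\,L_n. \tag{A.5}$$

In Setting I, group the steps into *cells* of $\lceil\ell^{7/4}\rceil$ steps, so that a cell has length about $h\ell^{-1/4}$. Call a cell *good* if $\omega\le\ell^{-1/16}$ on its union with the preceding cell. By Lemma A.4(c), all but a fraction $O(\ell^{-1/8})$ of the steps lie in good cells.

For a level $u>0$ with $u^2\asymp\ell$, let $\mathcal U_k=\{\eta_k\le u<\eta_{k+1}\}$ and $\mathrm P_k=\mathrm P(\cdot\mid\mathcal U_k)$. By (A.3),
$$\mathrm P(\mathcal U_k)=(2\pi)^{-1}\theta_ke^{-u^2/2}\{1+O(\lambda)\}. \tag{A.6}$$

**Lemma A.7.** (a) Consider $\mathrm P_k(|\eta_j|>u\text{ for some }j\text{ with }k-\lambda^{-2}\le j\le k)$. In Setting I it is $o(1)$, uniformly over steps in good cells. In Setting II it is $O(T^{-c})$, uniformly over all steps.

(b) $\mathrm P_k(|z_{k+1}-u\sqrt{\nu_k}|>t)\le Ce^{-ct^2}$ for $t\ge0$.

(c) If $1-\nu_k\ge c$ and $\nu_{k+1}-\nu_k=o(\lambda)$, then uniformly in $t$,
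$$\mathrm P_k(z_{k+1}>t)=\Phi\{(u\sqrt{\nu_k}-t)/\sqrt{1-\nu_k}\}+o(1).$$

*Proof.* Write $\eta_{k+1}=\eta_k\cos\theta_k+S\sin\theta_k$, where $S$ is standard normal and independent of $\eta_k$. On $\mathcal U_k$, we have $S>0$ and $u-S\tan\theta_k\le\eta_k\le u$. The normal density satisfies $\varphi(u-y)\le\varphi(u)e^{uy}$. With (A.6), this bounds the $\mathrm P_k$-density of $S$ by
$$Cs\exp(-s^2/2+Cu\lambda s)\le Ce^{-s^2/4}.$$
In particular, $\mathrm P_k(\eta_k<0)\le Ce^{-c/\lambda^2}$.

Let $V$ be a centered variable in the same Gaussian space that is independent of $\eta_k$. It is a multiple of $S$ plus a term independent of $(\eta_k,S)$. Hence
$$\mathrm P_k(|V|>t)\le C\exp(-ct^2/\operatorname{var}V). \tag{A.7}$$

(a) We may restrict attention to the event $\eta_k\ge0$, which settles $j=k$. For $j<k$, put $s=(k-j)\lambda$ and $R=R(x_j,x_k)$, and write $\eta_j=R\eta_k+V$. If $|\eta_j|>u$, then $|V|>u(1-R^2)/2$. By (A.7) and Lemma A.4(b), this has probability at most
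$$C\exp\{-cu^2\min(s^2,1)\}. \tag{A.8}$$

Now suppose that $s$ and $\omega=\omega([x_j,x_{k+1}])$ are below a small constant. Then $0\le R\le1-cs^2$. The event $\eta_j<-u$ forces $|V|>u$, and so has probability at most $Ce^{-cu^2}$. For the other sign, note that
$$\|\gamma(x_j)-\gamma(x_k)+(k-j)\{\gamma(x_{k+1})-\gamma(x_k)\}\|\le s\omega.$$
Thus $\eta_j=R\eta_k-gS+V'$, where $g\ge cs$, $\operatorname{var}V'\le s^2\omega^2$, and $V'$ is independent of $(\eta_k,S)$. The event $\eta_j>u$ forces $V'>cs(us+S)$. Given $(\eta_k,S)$, this has probability at most
$$\exp\{-c(us+S)^2/\omega^2\}. \tag{A.9}$$

In Setting I, discard the event $S<\ell^{-1/32}$, which has $\mathrm P_k$-probability $o(1)$. Use (A.9) for $s\le\ell^{-1/4}$ and (A.8) for larger $s$. Each of the $O(\ell^4)$ terms is at most $C\exp(-c\ell^{1/16})$.

In Setting II, $\omega\le Cs$. Use (A.9) for $s$ below a small constant and (A.8) otherwise. Each term is at most $CT^{-c_1}$, where $c_1$ does not depend on $c_*$. Take $c_*<c_1/4$.

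(b) and (c). Write $z_{k+1}=g_1\eta_k+g_2S+V'$, with $V'$ independent of $(\eta_k,S)$. Since $\operatorname{var}(z_{k+1}-z_k)\le C\lambda^2$, we have $g_1=\sqrt{\nu_k}+O(\lambda)$. On $\mathcal U_k$, therefore,
$$z_{k+1}-u\sqrt{\nu_k}=V'+g_2S+O(\lambda u+\lambda S),$$
which proves (b). Also,
$$\sin\theta_k\operatorname{cov}(Z_k,S)=\operatorname{cov}(Z_k,Z_{k+1})-\nu_k\cos\theta_k=\tfrac12(\nu_{k+1}-\nu_k)+O(\lambda^2).$$
Under the conditions of (c), this gives $g_2=o(1)$ and $\operatorname{var}V'=1-\nu_k+o(1)$, as required. □

Now take $u>0$ with $\lambda\le\Lambda_n(u)\le\ell$. Then $u^2\asymp\ell$ and $e^{-u^2/2}\le Ch\ell$. In Setting I, also $u=a+o(1)$. Put
$$b=\{2\log(D_n\lambda^{-8})\}^{1/2}.$$
Form *blocks* of $\lfloor\lambda^{-2}\rfloor$ steps, separated by gaps of $\lceil2/\lambda\rceil$ steps. The blocks omit a fraction $O(\lambda+h/\lambda)$ of the steps. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a block $\mathcal B$, define
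$$F_{\mathcal B}=1-\prod_{x_k\in\mathcal B}\prod_{s=\pm1}\Big\{1-\chi\Big(\frac{s\eta_k-u}\lambda\Big)\chi\Big(\frac{sz_k-b}\lambda\Big)\Big\},\qquad W=\sum_{\mathcal B}\mathrm E(F_{\mathcal B}\mid A).$$
All $F_{\mathcal B}$ vanish when $M^*\le u$, and they are independent given $A$. Consequently,
$$\mathrm P(M^*\le u)\le\mathrm Ee^{-W}\le e^{-\mathrm EW}+(\operatorname{var}W)^{1/2}. \tag{A.10}$$

**Lemma A.8.** In both settings, $\operatorname{var}W\le C(\lambda^4\ell+\lambda^{-4}\ell^2T^{-\delta})$.

*Proof.* As a function of $(A_k)$, $W$ is smooth, and
$$|\partial_kW|\le C\lambda^{-1}\mathrm P(|\eta_k|>u,\ |z_k|>b\mid A).$$
Let $(\widetilde Z,\tilde z)$ be an independent copy of $(Z,z)$. By Lemma A.2(b),
$$\operatorname{var}W\le C\lambda^{-2}\sum_{k,l}|\operatorname{cov}(A_k,A_l)|\,p_{kl},$$
where
$$p_{kl}=\sup_{0\le t\le1}\mathrm P(|\eta_k|>u,\ |A_l^t+\widetilde Z_l|>u,\ |\tilde z_l|>b).$$
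For $x_k\in I_p$ and $x_l\in I_q$, Lemma A.4(a) gives
$$|\operatorname{cov}(A_k,A_l)|\le\frac C{Th}\max_{|p'-p|\le1,\,|q'-q|\le1}n_{p'q'}.$$
Call $(k,l)$ *linked* if this maximum exceeds $Th/\ell$. Each $I_p$ contains $O(1/\lambda)$ grid points. By (2.3), the absolute covariances sum to at most $C\lambda^{-2}D_n/h$ over linked pairs, and to at most $C\lambda^{-2}\bar N/h$ over all pairs.

For linked pairs, use the independence of $\eta_k$ and $\tilde z_l$:
$$p_{kl}\le e^{-u^2/2}e^{-b^2/2}\le Ch\ell\lambda^8/D_n.$$
For the other pairs, $\eta_k$ and $A_l^t+\widetilde Z_l$ have absolute correlation at most $C/\ell$. Thus
$$p_{kl}\le4\exp\{-u^2/(1+C/\ell)\}\le Ch^2\ell^2.$$
Add the two contributions and use $\bar Nh\le T^{-\delta}$. □

**Lemma A.9.** In Setting I, $\mathrm EW\ge\{\Theta_n-o(1)\}\Lambda_n(u)$. In Setting II, $\mathrm EW\ge(1-CT^{-c})\Lambda_n(u)$.

*Proof.* Use $\mathcal U_k$ and $\mathrm P_k$ at the level $u'=u+\lambda$. We have $F_{\mathcal B}=1$ if the first exceedance of $u'$ by $|\eta|$ on the grid in $\mathcal B$ occurs at $x_{k+1}$, has sign $s$, and satisfies $sz_{k+1}>b+\lambda$. These events are disjoint for different $(k,s)$. By symmetry,
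$$\mathrm EW\ge2\sum_{k\text{ in blocks}}\mathrm P(\mathcal U_k)\{\mathrm P_k(z_{k+1}>b+\lambda)-\rho_k\}, \tag{A.11}$$
where $\rho_k$ is the probability in Lemma A.7(a).

In Setting II, $b^2\le(\nu_*-\delta/2)a^2$ for small $c_*$, and $u'\ge a-o(1)$. Hence $u'\sqrt{\nu_k}-b-\lambda\ge ca$. By Lemma A.7(a) and (b), each brace in (A.11) is $1-O(T^{-c})$. Now apply (A.5) and (A.6).

In Setting I, put $d(x)=a\sqrt{\nu_n(x)}-\sqrt{2\log D_n}$. We claim that, outside a vanishing fraction of the steps and uniformly over the rest,
$$\mathrm P_k(z_{k+1}>b+\lambda)=\psi_n(x)+o(1)\qquad\text{for all }x\in J_k. \tag{A.12}$$
Over one step, $d$ and $\nu_n$ change by $o(1)$. Also, $u'\sqrt{\nu_k}-b-\lambda=d(x_k)+O(\sqrt{\log\ell})$. If $|d(x_k)|>\ell^{1/16}$, then (A.12) follows from Lemma A.7(b).

Suppose that $|d(x_k)|\le\ell^{1/16}$. Then $\log D_n\ge c\ell$, so $b=\sqrt{2\log D_n}+o(1)$. By (B5), $2\log D_n\le(1-\delta)a^2$, so $1-\nu_k\ge\delta/2$. Lemma A.7(c) therefore gives (A.12), provided that $\nu_{k+1}-\nu_k=o(\lambda)$.

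To deal with this proviso, note that $\nu_n$ is a positive quadratic form in $\gamma$, dominated by $\|\cdot\|^2$. On a good cell, $h\nu_n'$ thus oscillates by at most $C_1\ell^{-1/16}$. If $|h\nu_n'|\le2C_1\ell^{-1/16}$ throughout the cell, the proviso holds there. Otherwise, $h\nu_n'$ has constant sign and modulus at least $C_1\ell^{-1/16}$. Then $d$ is monotone with $h|d'|\ge c\ell^{7/16}$. The set $\{|d|\le\ell^{1/16}\}$ has length $O(h\ell^{-3/8})$ in that cell, which is a fraction $O(\ell^{-1/8})$ of it.

This proves the claim. Since $\theta_k\asymp L(J_k)\asymp\lambda$, the exceptional steps contribute $o(1)\Lambda_n(u)$. Combine (A.5), (A.6), (A.11), (A.12) and Lemma A.7(a). □

*Proof of Theorems 3.1 and 3.2.* By Lemma A.5, it suffices to treat $M^*$. Lemma A.6 gives the lower bounds. For $\lambda\le\Lambda_n(u)\le\ell$, the upper bounds follow from (A.10) and Lemmas A.8 and A.9, with $c_*<\delta/8$ in Setting II. For $\Lambda_n(u)<\lambda$, they hold trivially with error $\lambda$. The case $\Lambda_n(u)>\ell$ arises only in Theorem 3.2. There, monotonicity in $u$ gives $\mathrm P(M^*\le u)\le e^{-\ell/2}+CT^{-c}$. □

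Corollary 3.1 follows because (3.3) implies $\inf_x\psi_n(x)\to1$.

### A.3 Proofs of the Propositions

*Proof of Proposition 3.1.* In this proof, $o_*$ denotes a term that is uniformly $o(1/\ell)$. Let $g$ and $\tilde g$ have bounded variation and vanish outside $[-1,1]$. Integration by parts and the first term of (3.5) give
$$(Th)^{-1}\sum g(v_{ij})=f(x)\int_{V_x}g+o_*.$$
The second term of (3.5) bounds all contributions from distinct visits of one subject. Hence
$$(Th)^{-1}\operatorname{cov}\Big\{\sum g(v_{ij})e_{ij},\sum\tilde g(v_{ij})e_{ij}\Big\}=f(x)\sigma_Y^2(x)\int_{V_x}g\tilde g+o_*.$$
The first formula gives $Thf(x)w_{ij}=K_x^*(v_{ij})+o_*$ on the window. The second formula and (A.1) then give the variance claim.

For $x\in[h,1-h]$, we have $K_x^*=K$ and $hs_l'=-f(x)\int K_l'+o_*=o_*$. Thus $Th^2f(x)w_{ij}'=-K'(v_{ij})+o_*$ on the window. Since $\int KK'=0$,
$$h^2\|\gamma'\|^2=\frac{\|hw'\|^2}{\|w\|^2}-\frac{\langle w,hw'\rangle^2}{\|w\|^4}=C(K)+o_*. \tag{A.13}$$
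By Lemma A.4(b), $hL_n\to\sqrt{C(K)}$. Hence $\Lambda_n\{Q_h(\alpha)(1+o_*)\}\to-\log(1-\alpha)$, and Theorem 3.1 applies. □

*Proof of Proposition 4.1.* All statements below hold outside an event of probability $O(\Delta_n)$. Lemma A.5 and (A.4) give $M_n\le C\sqrt\ell$, so $\max|\widehat e_{ij}-e_{ij}|\le T^{-c}$. By (B4), replacing residuals by errors changes each of the vectors $\widehat V/\sigma_n$ and $h\widehat V'/\sigma_n$ by at most $CT^{-c}$ in Euclidean norm.

The products $\bar\zeta_i(x)\bar\zeta_i(y)$ are bounded by $\beta^2$, and their variances sum to at most $\beta^2$. Bernstein's inequality on the grid of mesh $T^{-4}$, followed by (A.2), gives
$$\sup_{x,y}\Big|\frac{\widehat V(x)^{\mathsf T}\widehat V(y)}{\sigma_n(x)\sigma_n(y)}-R(x,y)\Big|\le CT^{-c}. \tag{A.14}$$
In particular, $\widehat\sigma_n/\sigma_n=1+O(T^{-c})$ uniformly.

Let $\widehat\Gamma(x)$ be the Gram matrix of $\widehat V/\sigma_n$ and $h\widehat V'/\sigma_n$. Let $\widetilde\Gamma(x)$ be its version with the true errors, and let $\Gamma=\mathrm E\widetilde\Gamma$. For $q=\min(r/2,2)$, the von Bahr–Esseen inequality and (B4) give $\mathrm E|\widetilde\Gamma(x)-\Gamma(x)|^q\le C(Th)^{1-q}$. By Markov's inequality and the first paragraph, $\int_0^1|\widehat\Gamma-\Gamma|\le CT^{-c}$.

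The integrands of $hL_n$ and $h\widehat L_n$ are the same function of $\Gamma$ and $\widehat\Gamma$, given by the first equality in (A.13). Since $h\|\gamma'\|\asymp1$ and $\widehat\Gamma_{11}\in[1/2,2]$, they differ by at most $C|\widehat\Gamma-\Gamma|$. Hence $\widehat L_n/L_n=1+O(T^{-c})$. The first claim now follows from both parts of Lemma A.5.

For the multiplier process, (A.2) also holds with residuals, so discretization has conditional expected error $O(1/T)$. By (A.14) and Lemma A.1(b) and (c), the conditional law of its supremum is within $CT^{-c}$ of that of $M^*$. Its $(1-\alpha)$ quantile lies between the $(1-\alpha\mp CT^{-c})$ quantiles of $M^*$. Lemma A.5 completes the proof. □

*Proof of Proposition 5.1.* Consider a sum of independent, uniformly bounded, nonnegative variables with total mean $O(Th)$. By Bernstein's inequality, it is within $(Th)^{3/4}$ of its mean, except with probability $2e^{-c\sqrt{Th}}$. This permits a union bound over intervals with endpoints in $T^{-1}\mathbb Z$ and length at most $3h$. Other intervals are handled by inclusion. Applied to $\sum_iN_i(I)$, this proves (a).

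For (b), take $k=\lceil3/\delta\rceil$. The probability that some subject has more than $k$ visits in an interval of length $3h$ is at most $CTh^{-1}T^{-k\delta}\to0$. The pooled counts are binomial, so the bound above applies to them.

The sums $\sum_iN_i(I)\{N_i(I)-1\}$, and the $n_{pq}$ with $p\ne q$, have means at most $Ch^2\sum_iN_i^2\le CT^{1-\delta}h$. Apply the same bound to these sums, with the counts capped at $k$. This gives (B4) and (3.5), and $n_{pq}\le Th/\ell$ for all $p\ne q$. Hence $D_n\le T^{-1}\sum_pn_{pp}\le k$. □

### A.4 Proof of Theorem 3.3

Since $2h<1/N$, Proposition 5.1(a) applies with $k=1$. We may condition on schedules that satisfy (B4) and (3.5), and by Lemma A.5 we may work with $M^*$. A subject has at most one visit in a window, so $\nu_n=\nu+O(h^\delta)$ uniformly. Both $\nu$ and $1-\nu$ are bounded away from zero.

(a) By Proposition 3.1, it suffices to treat levels $u$ with $\Lambda_n(u)\to\Lambda:=-\log(1-\alpha)$. The same proposition and $D_n\le N$ give $\Theta_n\ge\Theta_n^\circ-o(1)$. Theorem 3.1 therefore gives the upper bound.

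For the lower bound, use the grid of Setting I and the level $u'=u-1/\ell$. The variable $\int_{J_k}|\eta'|$ has sub-Gaussian norm $O(\lambda)$. With probability tending to one, $\eta$ thus oscillates by less than $1/\ell$ on every step. By (A.4), we may also ignore the points within $4h$ of either endpoint.

Let $H=\lfloor1/(Nh)\rfloor$, and split $[0,1]$ into $NH$ equal intervals. Group them into $H$ *classes*, each consisting of $N$ translates by multiples of $1/N$. Put $y=A/\sqrt{1-\nu_n}$.

If $x$ and $x+j/N$ both lie in $[h,1-h]$, each subject receives the same weight at the two points. Hölder continuity of $G$ then gives
$$\operatorname{var}\{y(x)-y(x+j/N)\}\le C|j/N|^\delta. \tag{A.15}$$
Also, $\operatorname{var}\{y(x)-y(x')\}\le C(x-x')^2/h^2$. Lemma A.3 therefore applies to each class, restricted to $[3h,1-3h]$, with constants free of $n$. For a large enough constant $C_2$, a union bound over the classes shows that, with probability tending to one,
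$$\sup_{[3h,1-3h]}|y|\le b_*:=(a^2-2\log N+C_2\log\ell)^{1/2}=(a^2-2\log N)^{1/2}+o(1). \tag{A.16}$$

Let $E_g$ be the event that $|\eta_k|>u'$ at some grid point of class $g$ in $[3h,1-3h]$. By (A.4), $\max_g\mathrm P(E_g)\le CNh\to0$. Lemma A.2(a) gives
$$\mathrm P(M^*\le u)\ge\exp\Big[-\{1+o(1)\}\sum_g\mathrm P(E_g)\Big]-o(1).$$
If $E_g$ occurs, then one of the following happens:

1. The bound (A.16) fails on class $g$.
2. The first retained grid point of one of its intervals is an exceedance.
3. For some step in the class and some sign $s$, $s\eta_k\le u'<s\eta_{k+1}$ and $sy_{k+1}\le b_*$.

Summed over $g$, the first probabilities are $o(1)$ by the choice of $C_2$. The second sum to at most $2h^{-1}\{1-\Phi(u')\}=o(1)$. The third event implies
$$sz_{k+1}>\big(u'-b_*\sqrt{1-\nu_{k+1}}\big)/\sqrt{\nu_{k+1}}.$$
Since $\nu_{k+1}-\nu_k=O(h^\delta)=o(\lambda)$, Lemma A.7(c) applies. Given the upcrossing, this inequality has probability $\Phi(t_k)+o(1)$, where, with $b_0=\sqrt{2\log N}$ and $d_k=a\sqrt{\nu_k}-b_0$,
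$$t_k=\frac{\sqrt{a^2-b_0^2}-a\sqrt{1-\nu_k}}{\sqrt{\nu_k}}=\frac{d_k}{\sqrt{\nu_k}}\cdot\frac{a\sqrt{\nu_k}+b_0}{\sqrt{a^2-b_0^2}+a\sqrt{1-\nu_k}}.$$
The last ratio lies between positive constants, and equals $\sqrt{\nu_k/(1-\nu_k)}+O(|d_k|/a)$. Hence $\Phi(t_k)=\Phi(d_k/\sqrt{1-\nu_k})+o(1)$ uniformly. By (A.5), (A.6) and Proposition 3.1, $\sum_g\mathrm P(E_g)\le\Lambda\Theta_n^\circ+o(1)$. This proves (a).

(b) Note that $\tau<1$ by (B5). The boundary strips contribute $O_p(1)$, by (A.4). Each $y_k^2+z_k^2$ is chi-squared with two degrees of freedom, so $\max_k(y_k^2+z_k^2)\le a^2+6\log\ell$ with probability tending to one. Together with (A.16), this bounds $M^*/a$, up to $o_p(1)$, by
$$\max_x\ \max\big\{s\sqrt{1-\nu(x)}+t\sqrt{\nu(x)}:\ s^2+t^2\le1,\ s^2\le1-\tau\big\}.$$
As $\nu(x)<\tau$, the inner maximum occurs at $(s,t)=(\sqrt{1-\tau},\sqrt\tau)$, and it increases with $\nu(x)$. This gives the upper bound.

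For the lower bound, fix $x_0\in(0,1)$. The windows around $x_0+3hp$, $0\le p\le1/(6Nh)$, involve disjoint sets of subjects. The values of $y$ at these points are independent, so their maximum is $a\{\sqrt{1-\tau}+o_p(1)\}$. Let $\hat x$ be the point where it is attained.

Consider the points $\hat x+j/N$, $0\le j\le N/\ell$. By (A.15) and a union bound over $(p,j)$, the values of $y$ there differ from $y(\hat x)$ by $o_p(a)$ uniformly. Given $A$, the values of $z$ there are independent standard normal, with maximum $a\{\sqrt\tau+o_p(1)\}$. Hence
$$M^*/a\ge\sqrt{(1-\tau)\{1-\nu(x_0)\}}+\sqrt{\tau\nu(x_0)}-o_p(1).$$
Let $\nu(x_0)$ approach $\bar\nu$. □
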